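# Inequality-Constrained Maximum Variance Unfolding on Minor-Free Graphs by Semidefinite Blocks of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum variance unfolding (MVU) learns a positive semidefinite kernel with one row for each data point. We ask how far the order of the semidefinite constraint can be lowered with no approximation, when the distances between neighbors are bounded from above. For a connected planar neighborhood graph, we prove that it can be replaced by finitely many constraints of order at most 10. These depend only on the graph, and they preserve the optimal value for all distances. For any connected graph whose largest clique minor has $h$ vertices, the least possible order lies between $h-1$ and $\mathcal O(h^3)$. Thus bounded blocks suffice on a class of connected graphs exactly when the class excludes a minor. The inequality form matters: with $q$ rigid clusters, a planar problem can require order about $\sqrt{2q}$. Our proof gives no bound on the number of blocks.

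**Keywords:** dimensionality reduction, semidefinite programming, extended formulations, graph minors

## 1. Introduction

Maximum variance unfolding (Weinberger and Saul, 2004) embeds $n$ data points by solving a semidefinite programming (SDP) problem with an $n\times n$ matrix variable. The order of this matrix is a main obstacle to using the method on large data sets.

The paper *Large-Scale Manifold Learning by Semidefinite Facial Reduction* (SFU) attacks this obstacle with an exact reduction. It divides the data into $q$ rigid clusters of dimension $d$ and joins them by links that may shrink but not stretch. Facial reduction (Krislock and Wolkowicz, 2010) then lowers the order to $q(d+1)$. The other standard exact reduction is chordal decomposition (Fukuda et al., 2001; see also Kojima et al., 2026). It gives several blocks whose order is roughly the treewidth of the neighborhood graph, which is about $\sqrt n$ even for a planar grid. In both cases the blocks grow as the manifold is resolved more finely.

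We show that this growth is not always necessary. When every edge is a link that may shrink, the smallest block order is governed by clique minors. Blocks of order 10 suffice for every connected planar graph, such as a triangulation of the Swiss roll with any number of points. For a connected graph with largest clique minor $K_h$, order $\mathcal O(h^3)$ suffices and order $h-1$ is necessary. Rigid clusters change the answer, and can force large blocks on a planar graph.

These results concern the order of the blocks. Their number is finite by a compactness argument, and we do not obtain a faster algorithm.

Sections 2 and 3 give notation and earlier results. Section 4 states the main theorem and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notation

The graph $G=(V,E)$ is connected and has $n\ge2$ vertices. Its *Hadwiger number* $h$ is the largest integer for which $K_h$ is a minor of $G$. Two vertex sets are *separated* if they are disjoint and no edge joins them.

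We write $\boldsymbol e$ for the all-ones vector, $\mathcal S^n_+$ for the positive semidefinite cone, and $\mathcal K(K)_{ij}=K_{ii}+K_{jj}-2K_{ij}$. Products and quotients of vectors are entrywise. For a symmetric matrix $M$, put $M(x,y)=x^\top My$ and $M(x)=M(x,x)$. The principal submatrix on $C$ is $M[C]$. For $N\subseteq V$, put
$$M_N=M[V\setminus N],\qquad \delta(N)=\max\{0,-\lambda_{\min}(M_N)\},$$
with $\delta(V)=0$.

A *Z-matrix* is a symmetric matrix with nonpositive off-diagonal entries. Its graph has an edge for each negative off-diagonal entry. We let $\mathcal Z(G)$ be the set of Z-matrices whose graph is contained in $G$ and which are positive semidefinite on $\boldsymbol e^\perp$.

## 3. Background

Given squared distances $D\in\mathbb R^E$, the inequality form of MVU is
$$\textbf{maximize }\ \mathbf{trace}(K)\quad\textbf{subject to }\ \mathcal K(K)_{ij}\le D_{ij}\ (ij\in E),\quad K\boldsymbol e=0,\quad K\succeq0. \tag{1}$$
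Let $L_w$ be the Laplacian with edge weights $w$. The dual problem (Sun et al., 2006) is
$$\textbf{minimize }\ \sum_{ij\in E}w_{ij}D_{ij}\quad\textbf{subject to }\ w\ge0,\quad L_w-I\succeq0\text{ on }\boldsymbol e^\perp. \tag{2}$$
Problem (2) is strictly feasible because $G$ is connected. For $D\ge0$, the two values therefore agree and (1) attains its maximum.

The *semidefinite extension degree* of a set is the least $b$ for which it is a linear image of a set defined by finitely many linear matrix inequalities of order at most $b$. It does not increase under linear images or preimages. Extending work of Fawzi (2019), Averkov (2019, Corollary 6) proved that $\mathcal S^k_+$ has extension degree $k$. We let $\beta(G)$ be the extension degree of
$$\mathcal P(G)=\{(D,\tau):\text{some }K\text{ feasible for (1) has }\mathbf{trace}(K)\ge\tau\}.$$
This is the smallest block order of a formulation that is exact for all distances.

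Earlier work bounds ranks and multiplicities. Göring et al. (2008) bound the dimension of an optimal unfolding in terms of treewidth. Colin de Verdière (1990) and van der Holst (1995) bound the multiplicity of the second eigenvalue on planar graphs, under nondegeneracy or connectivity assumptions. We use the following related result.

**Fact** (van der Holst et al., 1995). *Let $\mathcal L$ be a linear space of functions on the vertices of a planar graph. If $\{v:f_v>0\}$ is nonempty and connected for every nonzero $f\in\mathcal L$, then $\dim\mathcal L\le3$.*

We also use standard Perron–Frobenius theory. The least eigenvalue of a Z-matrix has a nonnegative eigenvector. If the graph is connected, this eigenvalue is simple and is the only one with a positive eigenvector. A positive definite Z-matrix has a nonnegative inverse. For a Z-matrix $M$ and a positive vector $\phi$, expansion gives
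$$M(\phi y)=\sum_{uv}c_{uv}(y_u-y_v)^2+\sum_up_uy_u^2,\qquad c_{uv}=-M_{uv}\phi_u\phi_v,\quad p_u=\phi_u(M\phi)_u, \tag{3}$$
where the first sum is over edges.

If $M\succeq0$, we can choose $\phi$ with $M\phi\ge0$. Then $M(x)$ is a sum of squares of linear forms in at most two coordinates (see Boman et al., 2005). This does not apply to $L_w-I$, which has a negative eigenvalue.

## 4. Exact reduction to small blocks

**Theorem 1** *Let $G$ be connected, with Hadwiger number $h$. There are rational matrices $V_1,\dots,V_J$, depending only on $G$ and each having $n$ rows and at most $b$ columns, with the following property. For every $D$, replacing $K\succeq0$ in (1) by*
$$V_j^\top KV_j\succeq0,\qquad j=1,\dots,J, \tag{4}$$
*changes neither the feasibility nor the optimal value of the problem. One can take $b=10$ if $G$ is planar, and $b\le Ch^3$ in general, where $C$ is an absolute constant. Moreover, $h-1\le\beta(G)\le b$.*

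### 4.1. Overview of the reduction

If $G$ is planar, put $r=\kappa=3$. Otherwise put $r=h$ and $\kappa=345600\,h^3$. In both cases $G$ has no $K_{r,r}$ minor, since $K_{h,h}$ has a $K_{h+1}$ minor. Let
$$b=\kappa+2r+1.$$
The upper bounds follow from a decomposition of the dual matrices.

**Theorem 2** *There are finitely many rational spaces of linear forms, each of dimension at most $b$, such that every $M\in\mathcal Z(G)$ agrees on $\boldsymbol e^\perp$ with a sum of squares of linear forms, each belonging to one of these spaces.*

**Proof of the upper bounds in Theorem 1** Let the columns of $V_j$ span the $j$-th space. Suppose that $K\boldsymbol e=0$ and that $K$ satisfies (4). By Theorem 2, $\mathbf{trace}(MK)\ge0$ for all $M\in\mathcal Z(G)$.

Taking $M$ to be the Laplacian of one edge gives $\mathcal K(K)_{ij}\ge0$. Both problems are therefore feasible exactly when $D\ge0$. If $K$ also satisfies the distance constraints and $w$ is feasible for (2), then $M=L_w-I$ gives
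$$\mathbf{trace}(K)\le\mathbf{trace}(L_wK)\le\sum w_{ij}D_{ij}.$$
Hence the new value is at most that of (1). It is also at least that value, because (4) relaxes $K\succeq0$. Thus (4) describes $\mathcal P(G)$, and $\beta(G)\le b$. ∎

A matrix satisfying (4) need not be positive semidefinite. However, the dual of the new problem has the same feasible weights as (2). Any optimal weights confine the optimal kernels to the face $K=UZU^\top$, where the columns of $U$ span $\ker(L_w-I)$.

Constraints of the form (4) are familiar as relaxations (Permenter and Parrilo, 2018). We prove exactness in three steps. Step I reduces the problem to sequences of matrices. Step II extracts from a sequence a limit supported on a minor of $G$. Step III shows that a suitable limit has a small null space. The use of compactness, and the absorption of vanishing errors into a positive part, parallel Scheiderer (2021).

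### 4.2. Pinning coordinates (Step I)

Consider a sequence of quadratic forms on a rational subspace of $\mathbb R^n$. We say it has *width $k$* if, after passing to a subsequence, all its terms are sums of squares of forms drawn from one finite family of rational spaces of dimension at most $k$.

To prove Theorem 2, it suffices to show that every sequence in $\mathcal Z(G)$ has width $b$ on $\boldsymbol e^\perp$. Indeed, enumerate the rational spaces of dimension at most $b$. If the first $j$ of them fail for some $M^{(j)}$, for every $j$, then that sequence does not have width $b$.

From now on we omit the sequence index and pass to subsequences freely. Multiplying each term by a positive number does not affect width.

**Lemma 3** *Let $M$ be a sequence of positive semidefinite forms on $W$, and let $W_0\subseteq W$ be a rational subspace of codimension $c$. If $M$ has width $k$ on $W_0$, then it has width $k+c$ on $W$.*

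**Proof** Fix a rational complement $W_1$ and write $x=x_0+x_1$. Completing the square gives
$$M(x)=M(x_0+\Gamma x_1)+M'(x_1),$$
where $\Gamma:W_1\to W_0$ is linear and $M'\succeq0$. Adjoin all linear forms in $x_1$ to each space used on $W_0$. ∎

This already has a consequence for general SDP problems. For $k=1$, compare the result of Scheiderer (2025) on smooth hyperbolicity cones.

**Proposition 4** *Let $\mathcal A$ be a linear space of symmetric matrices whose nonzero positive semidefinite members have nullity at most $k$. Then $\mathcal A\cap\mathcal S^n_+$ has extension degree at most $k+1$. For a generic space of dimension $m$, the degree is less than $\sqrt{2m}+\frac12$, whatever $n$ is.*

**Proof** Normalize a sequence of nonzero members and take its limit. After deleting at most $k$ coordinates, the limit $\bar M$ is positive definite. For small $\varepsilon>0$, write $\bar M-\varepsilon I$ as a sum of squares and approximate their coefficients closely by rationals.

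Subtracting these fixed squares from a late term leaves a matrix close to $\varepsilon I$. Such a matrix is diagonally dominant, so it is a nonnegative combination of the forms $x_u^2$ and $(x_u\pm x_v)^2$. This gives width 1. Lemma 3 and the enumeration argument prove the first claim.

The matrices of nullity $k$ have codimension $k(k+1)/2$. For generic $\mathcal A$, this forces $k(k+1)/2\le m-1$. ∎

Proposition 4 does not give Theorem 2. Edge weights may vanish or diverge, and even on a star the matrix $L_w-I$ can have nullity $n-2$.

### 4.3. Passing to a limit network (Step II)

A *network* is a pair $(Q,m)$, where $Q$ is a Z-matrix, $m$ is a nonzero linear form with nonnegative coefficients, and $Q\succeq0$ on $\ker m$. We call the coefficients of $m$ *masses*. The network is *regular* if $Q$ is positive definite on the vectors supported on vertices of mass zero.

Let $M$ be a sequence of principal submatrices of members of $\mathcal Z(G)$, all indexed by one set $S$. A *gauge* is a bounded sequence of positive vectors $\phi$, with nonzero limit, for which the numbers $p_u$ in (3) are bounded. We may assume that $\phi\to\bar\phi$, $p\to\bar p$ and $c_{uv}\to\bar c_{uv}\in[0,\infty]$.

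Call an edge *stiff* if $\bar c_{uv}=\infty$. The *classes* are the components of the graph on $S$ formed by the stiff edges. For $y$ constant on classes, define
$$Q(y)=\sum_{uv\text{ not stiff}}\bar c_{uv}(y_u-y_v)^2+\sum_u\bar p_uy_u^2,\qquad m(y)=\sum_u\bar\phi_uy_u. \tag{5}$$
Then $Q$ is a Z-matrix indexed by the classes, and its graph is a minor of $G$.

**Lemma 5** *For a gauge $\phi$, the following hold.*

1. *If $y,y'$ are fixed and constant on classes, then $M(\phi y,\phi y')\to Q(y,y')$.*
2. *If $y\to\bar y$ and $M(\phi y)$ is bounded above, then $\bar y$ is constant on classes and $Q(\bar y)\le\liminf M(\phi y)$.*
3. *The pair $(Q,m)$ is a network.*

**Proof** Item 1 follows from (3). In item 2, the first sum in (3) is bounded. Hence $y_u-y_v\to0$ on stiff edges, and dropping their nonnegative terms gives the inequality.

For item 3, let $m(y)=0$ and put $\theta=\boldsymbol e^\top(\phi y)/\boldsymbol e^\top\phi$. Then $\theta\to0$ and $M(\phi(y-\theta\boldsymbol e))\ge0$. Item 1 gives $Q(y)\ge0$. ∎

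**Lemma 6** *Let $X\subseteq S$. Suppose that $Q$ is positive definite on the vectors in $\ker m$ that vanish on $X$. Then $M$ has width 3 on*
$$W_0=\{x\in\mathbb R^S:\boldsymbol e^\top x=0,\ x|_X=0\}.$$

**Proof** Work with vectors that vanish on $X$, and put $y=x/\phi$. For a constant $T$, let
$$F(x)=M(x)-\sum_{uv\text{ stiff}}(c_{uv}-T)(y_u-y_v)^2+T(\boldsymbol e^\top x)^2.$$
On $W_0$, the difference $M-F$ is eventually a sum of squares in two coordinates. It remains to treat $F$.

In the variables $y$, the form $F$ converges to the expression for $Q$ in (5) plus
$$T\Big[\sum_{uv\text{ stiff}}(y_u-y_v)^2+m(y)^2\Big].$$
The first expression is positive definite where the bracket vanishes. We can therefore fix $T$ so large that the limit is positive definite.

Call $u$ *heavy* if $\bar\phi_u>0$, and *light* otherwise. Put $z_u=x_u$ for heavy $u$ and $z_u=y_u$ for light $u$. In these variables $F$ still has a positive definite limit $\bar F$. Its light block is a Z-matrix, since $m$ involves only heavy vertices.

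Choose $\varepsilon>0$ with $\bar F-\varepsilon I\succ0$. The light block of this matrix is a sum of squares in two coordinates. Completing the square writes the whole form as a fixed finite sum of terms
$$(\alpha z_u+\alpha'z_v+g(x))^2.$$
Here $u,v$ are light, either of their terms may be absent, and $g$ is a linear form in the heavy coordinates.

Replace each $g$ by a close rational form. Although $z_u$ and $z_v$ depend on $\phi$, each squared form now lies in the fixed rational space spanned by $x_u,x_v,g$. Subtracting these squares from $F$ eventually leaves a matrix close to $\varepsilon I$ in the variables $z$. It is diagonally dominant, and so is a sum of squares in two coordinates. ∎

### 4.4. Bounding the null space (Step III)

Every network in this section has a minor of $G$ as its graph.

#### 4.4.1. Null vectors that change sign

A vector $f$ *changes sign* if $f_uf_v<0$ for some edge $uv$ of the network.

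**Lemma 7** *Let $(Q,m)$ be regular. Let $\mathcal L\subseteq\ker Q$ be a subspace in which every nonzero vector changes sign. Then $\dim\mathcal L\le\kappa$.*

The planar case is a nodal domain argument in the manner of van der Holst (1995). The general case combines an isotropic position, as in Forster (2002), with the separator strategy of Alon et al. (1990).

**Proof** *The planar case.* Let $0\ne f\in\mathcal L$, and let $f_1,f_2,\dots$ be its restrictions to the components of $\{f>0\}$, extended by zero. Since $Qf=0$, we have $Q(f_i)\le0$. The inequality is strict for a component incident to a sign change, say the first. Regularity gives $m(f_i)>0$.

If there were a second component, some $f_1-\theta f_2$ would lie in $\ker m$ and have negative energy, since $Q(f_1,f_2)=0$. So $\{f>0\}$ is connected, and the Fact in Section 3 applies.

*Isotropic position.* In general, let $k=\dim\mathcal L>0$. A basis of $\mathcal L$ assigns a vector $a_v\in\mathbb R^k$ to each vertex. For $P\succeq0$, put
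$$\Phi(P)=\sum_{uv}(-Q_{uv})\big(\|P^{1/2}a_u\|\,\|P^{1/2}a_v\|-a_u^\top Pa_v\big).$$
If $P\ne0$, a nonzero coordinate of $v\mapsto P^{1/2}a_v$ changes sign, so $\Phi(P)>0$. By homogeneity and compactness, $\Phi$ is at least a positive multiple of the trace. It therefore attains its minimum on $\{\det P=1\}$. Choose the basis so that this minimum is at $P=I$.

Delete the vertices with $a_v=0$. The remaining submatrix still annihilates $a$ and has at most one negative eigenvalue. Put
$$\phi_v=\|a_v\|,\quad \nu_v=a_v/\phi_v,\quad c_{uv}=-Q_{uv}\phi_u\phi_v,\quad \pi_v=\tfrac12\sum_{u\ne v}c_{uv}\|\nu_u-\nu_v\|^2.$$
Scale $Q$ so that $\sum_v\pi_v=1$, and regard $\pi$ as a probability measure. Write $\mathcal E(\eta)=\sum_{uv}c_{uv}(\eta_u-\eta_v)^2$.

Row $v$ of $Qa=0$ reads $Q_{vv}\phi_v^2\nu_v=\sum_{u\ne v}c_{uv}\nu_u$. Taking its inner product with $\nu_v$ gives $Q_{vv}\phi_v^2=\sum_{u\ne v}c_{uv}-\pi_v$. Hence
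$$Q(\phi\eta)=\mathcal E(\eta)-\sum_v\pi_v\eta_v^2,\qquad \sum_{u\ne v}c_{uv}(\nu_v-\nu_u)=\pi_v\nu_v.$$

The first form is negative on constants, which are orthogonal in this form to the functions of mean zero. It has only one negative eigenvalue, so $\mathcal E(\eta)\ge\mathrm{Var}_\pi(\eta)$. By the second identity, twice the gradient of $\Phi$ at $I$ is
$$\sum_{uv}c_{uv}(\nu_u-\nu_v)(\nu_u-\nu_v)^\top=\sum_v\pi_v\nu_v\nu_v^\top.$$
Minimality makes this matrix equal to $I/k$. We obtain two properties.

* **(a)** For every unit vector $o$, we have $\pi\{v:\|\nu_v-o\|\le1\}\le4/k$.
* **(b)** If $0\le\eta\le1$ and $\mathcal E(\eta)+\pi\{0<\eta<1\}\le1/20$, then $\{\eta=0\}$ or $\{\eta=1\}$ has measure at least $3/4$.

For (a), note that $\nu_v^\top o\ge1/2$ on the given set. For (b), the two measures have sum at least $19/20$ and product at most $\mathrm{Var}_\pi(\eta)\le1/20$.

*Cutoffs and states.* Put $\varepsilon=1/(40h)$ and $\ell=80h$. Suppose, for a contradiction, that $k\ge108h\ell/\varepsilon=345600h^3$.

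For disjoint sets $B,R$, a *cutoff* is a function $g:B\cup R\to[0,1]$ that vanishes on $B$ and satisfies
$$\mathcal E_{B\cup R}(g)+\pi\{v\in R:g_v<1\}\le\varepsilon.$$
The subscript restricts the energy to edges inside that set. A cutoff remains one when $R$ shrinks.

Suppose that $B_1,\dots,B_j$ contain all the outside neighbors of $R$ and have cutoffs $g_i$. Let $\eta_R=\min(1,g_1,\dots,g_j)$ on $R$, and let $\eta_R=0$ elsewhere. An edge from $R$ to $B_i$ costs no more for $\eta_R$ than for $g_i$. Therefore
$$\mathcal E(\eta_R)+\pi\{v\in R:\eta_R(v)<1\}\le j\varepsilon. \tag{6}$$
Call this configuration a *state* if, in addition, $\pi(R)\ge1/2$ and the sets $R,B_1,\dots,B_j$ are connected, disjoint and pairwise adjacent. A state has $j\le h-1$.

We will use the following way to extract a state. Let $B_1,\dots,B_j$, with $j\le h$, be connected, disjoint and pairwise adjacent. Suppose they have cutoffs for a set $R'$ with $\pi(R')\ge1/2-\varepsilon$ and contain all its outside neighbors.

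Add the components of $R'$ one at a time, applying (6) and (b) to each union. The measure of $\{\eta=1\}$ is always at most $1/4$ or at least $3/4$. It starts at zero and ends above $1/4$. Some component thus has measure at least $1/2$, and it forms a state with those $B_i$ that are adjacent to it.

Taking $j=0$ and all vertices for $R'$ shows that a state exists. Choose one with $R$ minimal. Give each edge $uv$ length $\|\nu_u-\nu_v\|$. Let $\rho_i$ be the distance, within $R$, to the set of neighbors of $B_i$ in $R$.

*Case 1: some vertex has $\rho_i\le\ell$ for all $i$.* Let $B$ consist of this vertex and shortest paths from it to the neighbors of each $B_i$. Divide each path into intervals of length $1/2$. This covers $\nu(B)$ by at most $3h\ell$ balls of radius $1/2$ with unit vectors as centers.

Put $g_v=\min\{1,2\,\mathrm{dist}(\nu_v,\nu(B))\}$. By (a), $\pi\{g<1\}\le12h\ell/k$. Every edge on which $g$ varies meets $\{g<1\}$, so $\mathcal E(g)\le8\pi\{g<1\}$. Hence $g$ is a cutoff for $(B,R\setminus B)$, and $\pi(B)\le\varepsilon$. Adding $B$ to the list, we extract a state inside $R\setminus B$. This contradicts minimality.

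*Case 2: every vertex of $R$ has $\rho_i>\ell$ for some $i$.* For $\theta=0,\dots,\ell-1$, let $g_{i,\theta}$ be $\rho_i-\theta$ truncated to $[0,1]$. Since $\mathcal E_R(\rho_i)\le1$,
$$\sum_\theta\big(\mathcal E_R(g_{i,\theta})+\pi\{0<g_{i,\theta}<1\}\big)\le2.$$
Choose $\theta_i$ whose term is at most $2/\ell=\varepsilon$.

Put $\eta_0=\eta_R$. Define $\eta_i=\min(\eta_{i-1},1-g_{i,\theta_i})$ on $R$, and $\eta_i=0$ elsewhere. Property (b) applies to each $\eta_i$, because $2j\varepsilon\le1/20$. We have $\pi\{\eta_0=1\}\ge3/4$ and $\eta_j=0$. So for some $i$, the set $\{\eta_{i-1}=1,\ \eta_i=0\}$ has measure at least $1/2$. This set lies in $R'=\{\rho_i>\theta_i\}$.

Replace $B_i$ by the connected set $B_i\cup\{\rho_i\le\theta_i\}$. Extended by zero, $g_{i,\theta_i}$ is a cutoff for this set and $R'$. We extract a state inside $R'\subsetneq R$, again a contradiction. ∎

#### 4.4.2. Null sets

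A *null set* is a connected set $C$ with a positive vector $\xi_C$ satisfying $Q[C]\xi_C=0$. This vector is unique up to scale, and we extend it by zero. In a regular network, every null set has $m(\xi_C)>0$.

**Lemma 8** *If a regular network does not have $r$ pairwise separated null sets, then the null space of $Q$ on $\ker m$ has dimension at most $\kappa+r-1$.*

**Proof** For $y$ in this null space, $Q(y,\cdot)$ is a multiple of $m$. Thus $\mathcal N=\ker Q\cap\ker m$ has codimension at most one in it.

If $f\in\mathcal N$ does not change sign, the components of its support are separated null sets. There are at most $r-1$ of them, and $m(f)=0$. All such vectors therefore lie in finitely many subspaces of dimension at most $r-2$. A generic subspace of $\mathcal N$ of codimension $\min(r-2,\dim\mathcal N)$ meets each of these only in zero. Lemma 7 gives $\dim\mathcal N\le\kappa+r-2$. ∎

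The passage to a generic subspace resembles an argument of Pendavingh (1998).

**Lemma 9** *Suppose a network has $r$ pairwise separated null sets of positive mass. Then they have the same set $Y$ of outside neighbors, $|Y|\le r-1$, and $Q\succeq0$ on the vectors that vanish on $Y$.*

**Proof** Normalize their vectors by $m(\xi_i)=1$. All the numbers $Q(\xi_i,\xi_j)$ vanish. So $\xi_i-\xi_j$ is a null vector on $\ker m$, and $Q(\xi_i-\xi_j,\cdot)$ is a multiple of $m$. Evaluation at $\xi_i$ shows that this multiple is zero.

Thus $Q\xi_i=Q\xi_j$. The support of $Q\xi_i$ is exactly the set of outside neighbors of the $i$-th null set, which proves the first claim. If $|Y|\ge r$, we obtain a $K_{r,r}$ minor. Finally, if $y$ vanishes on $Y$, then $Q(y,\xi_1)=0$ and
$$Q(y)=Q(y-m(y)\xi_1)\ge0.\qquad∎$$

#### 4.4.3. Choosing the scale

It remains to find a limit to which Lemma 8 applies. We construct gauges by matrix scaling. Let $A$ be a Z-matrix with $A_N\succ0$, and prescribe positive values of $\phi$ on $N$, which may be empty. Minimize $\frac12A(\phi)-\sum_{u\notin N}\log\phi_u$ over the other positive coordinates. The optimality conditions and (3) give
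$$\phi_u(A\phi)_u=1\quad(u\notin N),\qquad A(x)\ge\|x/\phi\|^2\quad\text{if }x|_N=0. \tag{7}$$

**Lemma 10** *There is no sequence $M\in\mathcal Z(G)$ and set $N$ with $|N|\ge r$ such that the $r$ smallest eigenvalues of $M_N$ tend to zero, while $\delta(N\setminus\{v\})>1$ for all $v\in N$.*

**Proof** Suppose otherwise, and put $A=M+I$. Eventually $A_N\succeq I/2$.

For $v\in N$, let $\psi^v$ be the unit vector that is positive at $v$, vanishes on $N\setminus\{v\}$, and satisfies $A\psi^v=0$ off $N$. It is nonnegative because $A_N^{-1}\ge0$. Since $\delta(N\setminus\{v\})>1$, the Schur complement at $v$ is negative. Hence
$$A(\psi^v)<0,\qquad M(\psi^v)<-1. \tag{8}$$
Put $\psi=\sum_{v\in N}\psi^v$. By (8) and the signs of the off-diagonal entries, $A\psi\le0$ on $N$.

Let $\xi$ be a nonnegative eigenvector for the least eigenvalue of $M_N$, extended by zero and normalized by $\boldsymbol e^\top\xi=1$. Eventually $A(\xi)\le2$, and $A(\psi,\xi)=0$. Since $A\succeq0$ on $\boldsymbol e^\perp$,
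$$0\le A\big(\psi-(\boldsymbol e^\top\psi)\xi\big)\le A(\psi)+2(\boldsymbol e^\top\psi)^2.$$
So $A(\psi)$ is bounded below.

Choose $\phi$ as in (7), equal to $\psi$ on $N$, and put $\chi=\phi-\psi$. Off $N$ we have $A\chi=1/\phi$, so $0\le\chi\le\phi$. Consequently
$$A(\chi)=\sum_{u\notin N}\chi_u/\phi_u\le n,$$
and both $\chi$ and $\phi$ are bounded.

The numbers $\phi_v(A\phi)_v$, for $v\in N$, are nonpositive. Their sum is $A(\psi)+A(\chi)-|V\setminus N|$, which is bounded below. Also $\|\phi\|\ge1$. Thus $\phi$ is a gauge for $M$ on all of $V$. Let $(Q,m)$ be its limit network.

Delete from $Q$ the classes that meet $N$. The remaining matrix is positive semidefinite by Lemma 5(1), because $\delta(N)\to0$. To bound its nullity, take orthonormal eigenvectors $x^1,\dots,x^r$ of $M_N$ with eigenvalues tending to zero. By (7), the vectors $x^i/\phi$ are bounded. By Lemma 5(2), their limits are null vectors of the remaining matrix. They are independent, since their products with $\bar\phi$ are orthonormal.

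By Perron–Frobenius theory, at least $r$ components of the remaining graph are therefore null sets. Each has positive mass, since $\bar p_u=1$ whenever $u\notin N$ and $\bar\phi_u=0$.

Lemma 9 gives a set $Y$ of at most $r-1$ classes, each meeting $N$. Choose a vertex of $N$ in each, and let $v\in N$ be a vertex not chosen. The vector $\psi^v/\phi$ has entries in $[0,1]$ and vanishes at the chosen vertices. By (8) and Lemma 5(2), its limit $\bar y$ vanishes on $Y$ and satisfies $Q(\bar y)\le-1$. This contradicts Lemma 9. ∎

### 4.5. Completing the reduction

**Proof of Theorem 2** Take a sequence $M\in\mathcal Z(G)$. Let $N$ minimize $\delta(N)$ among the sets of size at most $r-1$. We may assume that $N$ is the same for all terms.

If $\delta(N)=0$ infinitely often, then $M_N$ has width 2 by (3), and Lemma 3 finishes the proof. Otherwise, rescale so that $\delta(N)=1$.

On $S=V\setminus N$, put $A=M_N+2I\succeq I$ and choose $\phi$ as in (7), with no prescribed values. Then $\|\phi\|^2\le A(\phi)\le n$. A unit eigenvector of $M_N$ for the eigenvalue $-1$ has $A(x)=1$, so (7) gives $\max_u\phi_u\ge1$. For $M_N$ we have $p_u=1-2\phi_u^2$. Thus $\phi$ is a gauge, and its limit network $(Q,m)$ is regular.

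Suppose this network has $r$ pairwise separated null sets, with vectors $\xi_1,\dots,\xi_r$. Take $Y$ from Lemma 9, and form $N_1$ by adding to $N$ one vertex from each class in $Y$. We claim that the $r$ smallest eigenvalues of $M_{N_1}$ tend to zero.

For an upper bound, use the vectors $\phi\xi_i$. They vanish on $N_1$, have disjoint supports, have norms bounded away from zero, and satisfy $M(\phi\xi_i,\phi\xi_j)\to0$. For a lower bound, let $x$ be a unit eigenvector for the least eigenvalue. By (7), $x/\phi$ is bounded. Its limit vanishes on $Y$, so Lemmas 5(2) and 9 give $\liminf M(x)\ge0$. This proves the claim.

We may assume that $\delta(N')$ converges in $[0,\infty]$ for every $N'$. Let $N_2\subseteq N_1$ be minimal with $\delta(N_2)\to0$. The choice of $N$ forces $|N_2|\ge r$. By interlacing, the $r$ smallest eigenvalues of $M_{N_2}$ also tend to zero.

Choose a positive sequence $\sigma\to0$ so slowly that these eigenvalues are $o(\sigma)$. By minimality, $\delta(N_2\setminus\{v\})/\sigma\to\infty$ for every $v\in N_2$. Then $M/\sigma$ and $N_2$ contradict Lemma 10.

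Hence Lemma 8 applies to $(Q,m)$. Choose $X\subseteq S$, with $|X|\le\kappa+r-1$, such that no nonzero null vector of $Q$ on $\ker m$ vanishes on $X$. By Lemma 6, $M$ has width 3 on the vectors of $\boldsymbol e^\perp$ that vanish on $N\cup X$. By Lemma 3, on $\boldsymbol e^\perp$ it has width
$$3+(r-1)+(\kappa+r-1)=b.\qquad∎$$

## 5. Lower bounds

### 5.1. Clique minors

**Proof that $\beta(G)\ge h-1$** Since $G$ is connected, we can partition $V$ into $h$ connected, pairwise adjacent parts, of sizes $n_1,\dots,n_h$. Given numbers $\Delta_{ij}$ for $i<j$, let $D$ be zero on edges within a part and $\Delta_{ij}$ on edges between parts $i$ and $j$. Put
$$\tau=\frac1n\sum_{i<j}n_in_j\Delta_{ij}.$$

A feasible kernel collapses each part to a point, and the squared distances between these points are at most $\Delta_{ij}$. Its trace reaches $\tau$ exactly when all these bounds are attained. So $(D,\tau)\in\mathcal P(G)$ exactly when $\Delta$ is a Euclidean distance matrix. The cone of such matrices is linearly isomorphic to $\mathcal S^{h-1}_+$. Averkov's theorem completes the proof of Theorem 1. ∎

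### 5.2. Rigid clusters

The SFU model imposes equalities within disjoint clusters and inequalities on the links between them. The triangular lattice, used by Colin de Verdière (1998) to obtain large multiplicities on planar graphs, shows that Theorem 1 does not extend to this model.

**Proposition 11** *For every $k\ge1$ there is a planar graph with $q=k(k+1)/2$ rigid clusters of three points for which the analogue of $\mathcal P(G)$ has extension degree at least $k$.*

**Proof** Take lattice points $p^i_j$, with $0\le i\le k$ and $0\le j\le k-i$. For $i\ge1$, make each triangle $\{p^{i-1}_j,p^{i-1}_{j+1},p^i_j\}$ a separate cluster. Join the copies of each lattice point by a path of links. The resulting graph is planar.

Set the link lengths to zero. In each cluster with base $u,v$ and apex $z$, impose the linear equation $2D_{uz}+2D_{vz}=D_{uv}$, which says that $z$ is the midpoint of the base. The feasible configurations are then parametrized, up to translation, by the $k$ arbitrary vectors $d_j=p^0_{j+1}-p^0_j$.

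Each base vector is a positive combination of the $d_j$ over an interval of indices, and every interval occurs once. Order the intervals by length. The linear map from the Gram matrix of the $d_j$ to the squared base lengths is then triangular and invertible. Projecting onto these lengths gives a copy of $\mathcal S^k_+$. ∎

## 6. Conclusions

For MVU with inequality constraints, the smallest block order of an exact formulation is polynomially equivalent to the Hadwiger number of the connected neighborhood graph. It is at most 10 on planar graphs, whatever their size or treewidth. Rigid clusters reduce the number of variables, but they can destroy this property.

The main open question is how many small blocks are needed, and whether those relevant to a given data set can be found efficiently. The correct exponent of $h$ also remains open.

## References

*Large-Scale Manifold Learning by Semidefinite Facial Reduction.* Manuscript; editors S. C. H. Hoi and W. Buntine. (SFU)

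N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 3:801–808, 1990.

G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3:128–151, 2019. Numbering as in arXiv:1806.08656.

E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 405:239–248, 2005.

Y. Colin de Verdière. Sur un nouvel invariant des graphes et un critère de planarité. *J. Combin. Theory Ser. B*, 50:11–21, 1990.

Y. Colin de Verdière. Multiplicities of eigenvalues and tree-width of graphs. *J. Combin. Theory Ser. B*, 74:121–146, 1998.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175:109–118, 2019.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

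M. Fukuda, M. Kojima, K. Murota, and K. Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: General framework. *SIAM J. Optim.*, 11:647–674, 2001.

F. Göring, C. Helmberg, and M. Wappler. Embedded in the shadow of the separator. *SIAM J. Optim.*, 19:472–501, 2008.

H. van der Holst. A short proof of the planarity characterization of Colin de Verdière. *J. Combin. Theory Ser. B*, 65:269–272, 1995.

H. van der Holst, M. Laurent, and A. Schrijver. On a minor-monotone graph invariant. *J. Combin. Theory Ser. B*, 65:291–304, 1995.

M. Kojima, S. Kim, and N. Arima. Local-to-global exactness of SDP relaxations for sparse QCQPs. arXiv:2606.21823, 2026.

N. Krislock and H. Wolkowicz. Explicit sensor network localization using semidefinite representations and facial reductions. *SIAM J. Optim.*, 20:2679–2708, 2010.

R. Pendavingh. On the relation between two minor-monotone graph parameters. *Combinatorica*, 18:281–292, 1998.

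F. Permenter and P. A. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. *Math. Program.*, 171:1–54, 2018.

C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.*, 5:114–139, 2021.

C. Scheiderer. Smooth hyperbolicity cones are second-order cone representable. Preprint, 2025.

J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48:681–699, 2006.

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *Proc. CVPR*, volume II, pages 988–995, 2004.
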